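# An elementary proof of the Gaussian-process bound for the many-user MAC

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zadik, Polyanskiy and Thrampoulidis bounded the energy-per-bit required on the Gaussian multiple-access channel when the payload is fixed and the number of users grows linearly with the blocklength. Their argument rests on Gordon's comparison inequality, concentration of measure and the asymptotics of Gaussian order statistics. We prove the same theorem, for all parameter values, without these three tools. We raise the codeword amplitude from zero and follow the worst set of users. The resulting derivative is controlled by the fact that uncorrelated jointly Gaussian vectors are independent. The argument also gives the companion bound for binary sparse regression.

## I. INTRODUCTION

This note revisits two problems. The first is the Gaussian multiple-access channel (MAC) with blocklength $n$ and $\mu n$ users, each sending one of $M$ messages. This regime, with $\mu$ and $M$ fixed, was proposed by Polyanskiy [2]; see [3] for growing payloads. The main result of Zadik, Polyanskiy and Thrampoulidis [1, Thm. 3] bounds the energy-per-bit needed for a given per-user error. We give a short, self-contained proof of it.

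The second problem is the recovery of a sparse binary vector from noisy Gaussian measurements [1, Thm. 4]. The same proof handles it with small changes.

In both problems, an error event involves the transmitted codewords that the decoder misses and the false codewords that replace them. A Chernoff bound deals with the false ones. The difficulty is to show that no set of transmitted codewords has an unusually short sum with the noise. This is where [1] invokes Gordon's inequality [4].

We instead differentiate the length of the shortest sum with respect to the codeword amplitude. After normalization, the derivative has one term for each member of the minimizing set. If we *pin* a member, that is, minimize only over the sets containing it, then its term becomes exactly Gaussian. Pinning an actual member does not change the minimizer, so the problem reduces to a scalar computation.

The shortest earlier route that we know combines the tail form of Gordon's inequality [5] with an estimate of order statistics, as in [6, Sec. 3.3]. Gordon's inequality is itself usually proved by smoothing, interpolation and Gaussian integration by parts; see [7] for a recent version. Later achievability bounds [8], [9] improve on [1] in some ranges, but they rely on spatial coupling and on state evolution for approximate message passing.

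The random code, the decoder and the Chernoff step below are those of [1]. Our contribution is the proof of the subset-sum estimate in Section II, which we have not seen elsewhere. Its ingredients have precedents. Rotating a Gaussian vector so that its velocity is independent of its position is the device of Maurey and Pisier [10]. Optimizing with some coordinates held fixed is the idea of the zero-temperature cavity method [11]. Gaussian widths are expressed as integrals along a path of optimizers in [12], [13]. Expanding an exponential moment over subsets appears in [14], and the threshold bound (4) is standard, e.g. [15].

*Notation:* We write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$. The norm is Euclidean, and $h$ is the binary entropy in nats. The standard normal density and tail function are $\phi$ and $Q$, and $g_0,g_1,\dots$ are i.i.d. $\mathcal N(0,1)$. The function
$$\gamma(\theta)\triangleq\phi(Q^{-1}(\theta)),\qquad \gamma(0)=\gamma(1)=0,$$
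is continuous on $[0,1]$.

## II. PROOF TECHNIQUE: THE SHORTEST GAUSSIAN SUBSET SUM

We first isolate the probabilistic question. Let $n\ge2$, let $Z,G_1,\dots,G_K$ be i.i.d. $\mathcal N(0,I_n)$, and put $G_S=\sum_{k\in S}G_k$. Fix $t\in[K]$ and a nonempty family $\mathcal F$ of $t$-element subsets of $[K]$. For the MAC, $\mathcal F$ will consist of all of them.

For $s\ge0$, let $S(s)$ minimize $\|Z+sG_S\|$ over $S\in\mathcal F$, with ties broken by a fixed ordering of $\mathcal F$. Almost surely no $G_S$ is parallel to $Z$, so these norms never vanish. Define
$$u(s)=\frac{Z+sG_{S(s)}}{\|Z+sG_{S(s)}\|},\qquad \xi_k(s)=\langle u(s),\,sZ-G_k\rangle .$$

**Lemma 1** (Pinning). *For every $s\ge0$ and all measurable $f_1,\dots,f_K:\mathbb R\to[1,\infty)$,*
$$\mathbb E\prod_{k\in S(s)}f_k(\xi_k(s))\le \mathbb E\prod_{k=1}^K f_k(g_k+sg_0). \tag{1}$$

*Proof.* Let $T$ be contained in some member of $\mathcal F$. Define $u_T$ as we defined $u(s)$, but minimizing only over the sets $S\in\mathcal F$ that contain $T$. Then $u_T$ is a function of $Z+sG_T$ and $(G_j)_{j\notin T}$. For $k\in T$ and $j\notin T$,
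$$\operatorname{Cov}(Z+sG_T,\;sZ-G_k)=(s-s)I_n=0,\qquad \operatorname{Cov}(G_j,\;sZ-G_k)=0 .$$
So the unit vector $u_T$ is independent of $(sZ-G_k)_{k\in T}$. It follows that $(\langle u_T,sZ-G_k\rangle)_{k\in T}$ has the law of $(g_k+sg_0)_{k\in T}$.

If $T\subseteq S(s)$, then $u_T=u(s)$. Writing $f_k=1+a_k$ with $a_k\ge0$, we get
$$\prod_{k\in S(s)}f_k(\xi_k(s))=\sum_{T\subseteq S(s)}\prod_{k\in T}a_k(\xi_k(s))\le\sum_T\prod_{k\in T}a_k\big(\langle u_T,sZ-G_k\rangle\big),$$
where the last sum is over all $T$ as above. Its expectation is at most $\sum_{T\subseteq[K]}\mathbb E\prod_{k\in T}a_k(g_k+sg_0)$, which is the right side of (1). $\square$

**Lemma 2** (Shortest sum). *Let $\theta=t/K$. For all $\sigma,\delta>0$, with probability at least $1-2\exp\big(-\frac{K\delta^2}{4+2K\sigma^2}\big)$,*
$$\min_{|S|=t}\|Z+\sigma G_S\|\ \ge\ \sqrt{1+t\sigma^2}\,\|Z\|-\sigma K\big(\gamma(\theta)+\delta\big). \tag{2}$$

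*Proof.* Take $\mathcal F$ to be all $t$-element sets, and let
$$V(s)=\min_{S\in\mathcal F}\frac{\|Z+sG_S\|}{\sqrt{1+ts^2}},\qquad A(s)=\sum_{k\in S(s)}\xi_k(s).$$
Since $V$ is a minimum of finitely many smooth functions, it is Lipschitz on $[0,\sigma]$. At almost every $s$, its derivative is that of a function attaining the minimum. Now
$$\frac{d}{ds}\,\frac{Z+sG_S}{\sqrt{1+ts^2}}=-\frac{\sum_{k\in S}(sZ-G_k)}{(1+ts^2)^{3/2}},$$
so $V'(s)=-A(s)(1+ts^2)^{-3/2}$ almost everywhere. We also have $V(0)=\|Z\|$ and $\int_0^\sigma(1+ts^2)^{-3/2}ds=\sigma/\sqrt{1+t\sigma^2}$. Integrating gives
$$D\triangleq\frac1\sigma\Big(\sqrt{1+t\sigma^2}\,\|Z\|-\min_{S\in\mathcal F}\|Z+\sigma G_S\|\Big)=\int_0^\sigma A(s)\,\pi(ds), \tag{3}$$
where $\pi$ is the probability measure on $[0,\sigma]$ with density proportional to $(1+ts^2)^{-3/2}$.

It remains to bound $A(s)$ at a fixed $s\le\sigma$. For any threshold $\tau$,
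$$A(s)\le t\tau+\sum_{k\in S(s)}(\xi_k(s)-\tau)_+ . \tag{4}$$
Let $\nu>0$ and $X_k=(g_k-\tau)_+$. Apply Lemma 1 with $f_k(x)=e^{\nu(x-\tau)_+}$. Since $(g_k+sg_0-\tau)_+\le X_k+\sigma|g_0|$, this yields
$$\mathbb Ee^{\nu A(s)}\le e^{\nu t\tau}\;\mathbb Ee^{\nu K\sigma|g_0|}\;\big(\mathbb Ee^{\nu X_1}\big)^K .$$
The middle factor is at most $2e^{\nu^2K^2\sigma^2/2}$. For the last one, Jensen's inequality and $|X_1-X_2|\le|g_1-g_2|$ give
$$\mathbb Ee^{\nu(X_1-\mathbb EX_1)}\le\mathbb Ee^{\nu(X_1-X_2)}=\mathbb E\cosh\nu(X_1-X_2)\le\mathbb E\cosh\nu(g_1-g_2)=e^{\nu^2}.$$
Finally, $\theta\tau+\mathbb EX_1=\phi(\tau)+\tau(\theta-Q(\tau))$, which equals $\gamma(\theta)$ at $\tau=Q^{-1}(\theta)$. (If $\theta=1$, let $\tau\to-\infty$.) Hence
$$\mathbb Ee^{\nu A(s)}\le2\exp\big\{\nu K\gamma(\theta)+\nu^2K(1+K\sigma^2/2)\big\}. \tag{5}$$
By (3) and Jensen's inequality, $\mathbb Ee^{\nu D}$ obeys the same bound. Markov's inequality with $\nu=\delta/(2+K\sigma^2)$ shows that $D\le K(\gamma(\theta)+\delta)$ with the stated probability. This is (2). $\square$

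## III. MULTIPLE-ACCESS CHANNEL

### A. Problem formulation

User $j\in[K]$ has codewords $c^{(j)}_1,\dots,c^{(j)}_M\in\mathbb R^n$ and a message $W_j$ uniform on $[M]$. The channel output is
$$Y=\sum_{j=1}^Kc^{(j)}_{W_j}+Z,\qquad Z\sim\mathcal N(0,I_n),$$
where the messages and the noise are independent. A decoder maps $Y$ to estimates $\hat W_1,\dots,\hat W_K$. The codebooks and the decoder form an $(n,M,\epsilon,\mathcal E,K)$-code if
$$\max_{j,m}\|c^{(j)}_m\|^2\le2\mathcal E\log_2M\qquad\text{and}\qquad\frac1K\sum_{j=1}^K\mathbb P[\hat W_j\ne W_j]\le\epsilon .$$
The last average is the per-user probability of error (PUPE). The minimal energy-per-bit at user density $\mu$ is
$$\mathcal E^*(M,\mu,\epsilon)=\limsup_{n\to\infty}\ \inf\{\mathcal E:\text{an }(n,M,\epsilon,\mathcal E,\lfloor\mu n\rfloor)\text{-code exists}\}.$$

### B. The achievability bound

Given $b,\mu>0$ and $\theta\in[0,1]$, put
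$$r=b^2\theta\mu,\qquad\psi=\big(\sqrt{1+r}-b\mu\gamma(\theta)\big)_+,$$
$$F(\theta,\lambda)=\frac12\ln(1+2r\lambda)+\frac{\lambda\psi^2}{1+2r\lambda}-\lambda .$$

**Theorem 3** ([1, Thm. 3]). *Let $M\ge2$, $\mu>0$ and $\epsilon\in(0,1]$. Suppose that $b>0$ satisfies*
$$\theta\mu\ln M+\mu h(\theta)<\max_{\lambda\ge0}F(\theta,\lambda)\qquad\text{for all }\theta\in[\epsilon,1]. \tag{6}$$
*Then $\mathcal E^*(M,\mu,\epsilon)\le b^2/(2\log_2M)$.*

*Proof.* Since $\psi^2\le1+r$, the derivative
$$\partial_\lambda F=\frac r{1+2r\lambda}+\frac{\psi^2}{(1+2r\lambda)^2}-1$$
is nonpositive for $\lambda\ge\frac12$. So the maximum in (6) is attained in $[0,\frac12]$ and is continuous in $\theta$. Hence there are $\eta>0$ and $\epsilon'\in(0,\epsilon)$ such that (6) holds with a gap of at least $\eta$ on all of $[\epsilon',1]$.

*The code.* Let $K=\lfloor\mu n\rfloor$ and $\sigma^2=b^2\mu/K$. Draw all codewords independently from $\mathcal N(0,\sigma^2I_n)$. The decoder outputs a tuple $w\in[M]^K$ minimizing $\|Y-\sum_jc^{(j)}_{w_j}\|$. Fix the messages and call the transmitted codewords $\sigma G_1,\dots,\sigma G_K$. For $\theta=t/K$ we have $t\sigma^2=r$, and also $\sigma K\le b\mu\sqrt n$.

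*Transmitted codewords.* Apply Lemma 2 with $\delta=n^{-1/4}$ to every $t\in[K]$, and Chebyshev's inequality to $\|Z\|^2$. With probability $1-o(1)$ we get
$$\big|\|Z\|^2-n\big|\le n^{3/4},\qquad\|Z+\sigma G_S\|^2\ge n\psi^2-O(n^{3/4})\quad\text{for all }S\neq\emptyset. \tag{7}$$
Here $\psi$ is evaluated at $\theta=|S|/K$, and the implied constant depends only on $b$ and $\mu$. Condition on values of $Z,G_1,\dots,G_K$ satisfying (7).

*False codewords.* Consider a tuple that is wrong exactly on a set $S$ of size $t=\theta K\ge\epsilon'K$. Its residual is $v-U$, where $v=Z+\sigma G_S$ and $U\sim\mathcal N(0,rI_n)$ is the sum of its false codewords. The decoder can select this tuple only if $\|v-U\|\le\|Z\|$. For $\lambda\in[0,\frac12]$, Markov's inequality and a Gaussian integral bound the probability of this event by
$$e^{\lambda\|Z\|^2}\,\mathbb E_Ue^{-\lambda\|v-U\|^2}=\frac{\exp\big\{\lambda\|Z\|^2-\frac{\lambda\|v\|^2}{1+2r\lambda}\big\}}{(1+2r\lambda)^{n/2}}\le e^{-nF(\theta,\lambda)+O(n^{3/4})}. \tag{8}$$
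There are $\binom Kt(M-1)^t\le e^{n(\mu h(\theta)+\theta\mu\ln M)}$ tuples with $t$ errors. Choose the best $\lambda$ for each $t$ and sum over all tuples. The conditional probability of at least $\epsilon'K$ errors is then at most $Ke^{-\eta n+O(n^{3/4})}=o(1)$. Thus the PUPE, averaged over codebooks, is at most $\epsilon'+o(1)$.

*Energy.* Fix $b'>b$. Since $n\sigma^2\to b^2$, the Chernoff bound for $\chi^2_n$ shows that a codeword has norm above $b'$ with exponentially small probability. So with probability $1-o(1)$, all $KM$ codewords have norm at most $b'$. Conditionally on this event, the average PUPE is still at most $\epsilon'+o(1)$. For every large $n$, some codebook therefore has all norms at most $b'$ and PUPE at most $\epsilon$. Let $b'\downarrow b$. $\square$

### C. Discussion

*a) What has been removed.* The route of [1], [6] to (2) writes the norm as a maximum over the sphere and introduces an auxiliary Gaussian process. It then applies Gordon's min–max theorem, evaluates a sum of order statistics, and controls the fluctuations. The identity (3) and Lemma 1 replace all of these steps, including the proof of Gordon's theorem. Apart from the independence of uncorrelated Gaussians, we have used only calculus and the inequalities of Markov and Jensen.

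*b) Scope.* Condition (6) is exactly that of [1], so the numerical curves there are unchanged. Lemma 2 and the left side of (8) are explicit at every blocklength. We do not claim a new proof of Gordon's inequality for general index sets, since pinning uses the fact that the candidates are subsets of a common size.

## IV. SPARSE LINEAR REGRESSION

Let $K=\mu n$ and $p=MK$ be integers, with $M\ge2$. We observe $X$ and $Y=X\beta+Z$. Here $X\in\mathbb R^{n\times p}$ has i.i.d. $\mathcal N(0,b^2/n)$ entries, $\beta$ is uniform on the binary vectors of weight $K$, and $Z\sim\mathcal N(0,I_n)$, all independent. An estimate $\hat\beta$ must also be binary of weight $K$. Its false discovery rate is $\mathbb E[d_H(\hat\beta,\beta)]/(2K)$, where $d_H$ is Hamming distance.

### A. Result

Keep $r$ and $F$ as above, and set $\tilde\gamma(\theta)=\gamma(\theta)+(M-1)\gamma\big(\frac\theta{M-1}\big)$.

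**Theorem 4** (cf. [1, Thm. 4]). *Let $\epsilon\in(0,1]$. Suppose that each $\theta\in[\epsilon,1]$ satisfies at least one of*
$$\sqrt{1+2r}-b\mu\tilde\gamma(\theta)>1, \tag{9}$$
$$(M-1)\mu h\Big(\frac\theta{M-1}\Big)+\mu h(\theta)<\max_{\lambda\ge0}F(\theta,\lambda). \tag{10}$$
*Then least squares over the binary vectors of weight $K$ has false discovery rate at most $\epsilon+o(1)$.*

*Proof.* By continuity, there is $\eta>0$ such that every $\theta\in[\epsilon,1]$ satisfies (9) or (10) with a gap of at least $\eta$. Fix $\beta$, put $\sigma=b/\sqrt n$, and consider the competitors at distance $2t$ from $\beta$, where $t=\theta K\ge\epsilon K$.

When (10) has this gap, apply (7) and (8), with the columns in the support of $\beta$ as the transmitted codewords. There are $\binom Kt\binom{p-K}t$ competitors, and the logarithm of this number is at most $n$ times the left side of (10). Given (7), the probability that one of them is selected is at most $e^{-\eta n+O(n^{3/4})}$.

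When (9) has this gap, let $\sigma G_k$ be the $k$th column of $X$ if $\beta_k=1$, and its negative otherwise. The residuals of the competitors are $Z+\sigma G_S$ for $S\in\mathcal F$, where $\mathcal F$ consists of the subsets of $[p]$ with $t$ elements inside the support and $t$ outside. Lemma 1 and identity (3) apply to this family with $(K,t)$ replaced by $(p,2t)$.

In (4), use one threshold $\tau$ inside the support and another, $\tau'$, outside, so that the constant term is $t(\tau+\tau')$. Take $\tau=Q^{-1}(\theta)$ and $\tau'=Q^{-1}\big(\frac\theta{M-1}\big)$, with a limit when an argument equals $1$. The computation leading to (5) then gives
$$\mathbb Ee^{\nu D}\le2\exp\big\{\nu K\tilde\gamma(\theta)+\nu^2p(1+p\sigma^2/2)\big\}.$$
By Markov's inequality, $D\le K\tilde\gamma(\theta)+pn^{-1/4}$ except with probability at most $2e^{-c\sqrt n}$, where $c>0$ does not depend on $t$ or $n$. Together with the first part of (7), this shows that every competitor has a residual of norm at least
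$$\sqrt n\,\big(\sqrt{1+2r}-b\mu\tilde\gamma(\theta)-O(n^{-1/4})\big),$$
which exceeds $\|Z\|$ for large $n$.

Summing over $t$ gives $\mathbb P[d_H(\hat\beta,\beta)\ge2\epsilon K]=o(1)$. $\square$

### B. Comparison with the original statement

Condition (10) is [1, (18)]. In the text of [1] that we consulted, condition (17) is our (9) with its left side, but not its right side, multiplied by $(\mu M)^{-1/2}$. When $p\ge n$, that condition implies (9), so Theorem 4 contains the original statement. When $p<n$, it would hold for every sufficiently small $b$, even though recovery is then impossible for small $\epsilon$. We therefore read the factor as a slip in normalization. Theorem 3 is not affected.
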